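# Optimal Selection from a Normal Distribution with Unknown Mean: Sharp Robustness Bounds for Arbitrary Priors

Claude

*Autonomous unpublished manuscript*

**Abstract**

One of $n$ sequentially observed normal offers with unknown mean is to be selected, with or without recall. We study how the optimal Bayesian reward depends on the prior, which may be any distribution with finite mean. For every $p>1$ the reward is Lipschitz in the Wasserstein metric $W_p$, with a constant depending on $p$ only. For the Kantorovich metric $W_1$ this fails, and the uniform modulus of continuity has the exact order $\zeta(\log\frac1\zeta)^{3/2}/\log\log\frac1\zeta$. We also determine the dependence on the horizon and the discount factor, and give explicit constants for normal priors.

**Keywords:** Optimal Stopping, Search with Learning, Bayesian Robustness, Wasserstein Metrics, Modulus of Continuity.

## 1 Introduction

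A seller who receives offers one at a time usually learns about the market from the offers themselves. A Bayesian treatment of this problem needs a prior, and a prior is never known precisely. It is therefore natural to ask how much the solution can change when the prior is perturbed.

We consider normal offers with unknown mean and known variance $\nu$, an observation cost $c$ and a discount factor $\beta$. The model goes back to Sakaguchi (1961) and DeGroot (1968). Albright (1977) examined the influence of the prior by simulation, and Baucells and Zorc (2025) solved the problem with recall for conjugate priors on both mean and variance.

The closest earlier work is Müller (1996). For normal priors $\mathcal N(x,b)$ he showed that the value $V_n$ has Lipschitz constant at most $\beta+\dots+\beta^n$ in $x$, improved to $1$ when $\beta=1$. He also proved
$$|V_n(x,b,s)-V_n(x,b',s)|\le\gamma_n|\sqrt b-\sqrt{b'}|+\rho_n|b-b'|$$
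(his Theorems 4.5, 4.6, 4.8 and 4.9). The constants $\gamma_n,\rho_n$ are unbounded as $n\to\infty$ and $\beta\to1$, and the proofs use conjugacy.

We remove the restriction to normal priors as well as the growth of the constants. Theorem 4.3 shows that any two priors satisfy
$$|V_n(\mu,s)-V_n(\mu',s)|\le C_p\,W_p(\mu,\mu'),\qquad p>1,$$
where $C_p$ depends on $p$ only. For the Kantorovich metric it shows that $W_1(\mu,\mu')\le\zeta$ implies
$$|V_n(\mu,s)-V_n(\mu',s)|\le C\zeta\sqrt\ell\,\min\Big\{\sum_{k<n}\beta^k,\ \frac{\ell}{\log\ell}\Big\},\qquad \ell=3+\log^+\frac{\sqrt\nu}{\zeta},$$
with an absolute constant $C$. Theorem 5.2 gives a matching lower bound, over horizons up to $n$ and all costs, for every $n\ge2$ and $\beta\ge1/2$. Müller's model with gamma distributed offers is not treated here.

Several general theories address related questions. Wu and Verdú (2012) studied the continuity of the minimum mean square error in the prior. Kara and Yüksel (2019) obtained continuity in total variation for partially observed control, and a $W_1$ bound for one-stage problems in which cost times likelihood is Lipschitz. Simchowitz et al. (2021) bounded the effect of a wrong prior on Thompson sampling and similar algorithms by the squared horizon times the total variation distance, up to logarithms. Stopping values are also stable in the adapted Wasserstein distance between the laws of the observed processes; for Gaussian processes see Gunasingam and Wong (2024) and Acciaio et al. (2026). We know of no earlier bound for the selection problem, in a transport distance between arbitrary priors, that is uniform in the horizon and the discount factor.

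Section 2 describes the model and compares it with the case of a known mean. Section 3 provides the metric and probabilistic tools. The upper bounds are proved in Section 4 and their sharpness in Section 5.

## 2 The Bayesian Stopping Model.

The model has the following ingredients.

(i) The **offers** are $X_k=\theta+\sqrt\nu\,\varepsilon_k$, $k\ge1$. The $\varepsilon_k$ are independent standard normal variables, independent of $\theta$. We put $\mathcal F_k=\sigma(X_1,\dots,X_k)$, $\bar X_k=(X_1+\dots+X_k)/k$ and $S_k=\varepsilon_1+\dots+\varepsilon_k$.

(ii) The **prior** $\mu$ of $\theta$ has finite mean. We write $P_\mu,E_\mu$ for the joint law and its expectation, and $P_\theta,E_\theta$ when $\mu=\delta_\theta$. The posterior given $\mathcal F_k$ is $\mu_k$. For $k\ge1$ it has moments of all orders.

(iii) The **available offer** is $Y_0=s\in\mathbb R$ initially. Afterwards $Y_k=X_k$ without recall, and $Y_k=Y_{k-1}\vee X_k$ with recall.

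(iv) The **reward** for stopping at time $k$ is $R_k=\beta^kY_k-c\sigma_k$, where $c\ge0$, $0<\beta\le1$ and $\sigma_k=\sum_{j=0}^{k-1}\beta^j$.

A **rule** is a stopping time $\tau$ with $1\le\tau\le n$. The continuation value and the value are
$$c_n(\mu,s)=\sup_\tau E_\mu R_\tau,\qquad V_n(\mu,s)=\max\{s,c_n(\mu,s)\}.$$
Put $c_0=-\infty$. By backward induction the supremum is attained by the **Bayes rule**
$$\tau=\min\{k\ge1:Y_k\ge c_{n-k}(\mu_k,Y_k)\}.\tag{2.1}$$
Without recall, $c_n$ does not depend on $s$ and is the optimal control limit.

Dividing the offers, $\theta$, $s$ and $c$ by $\sqrt\nu$ divides all values and transport distances by $\sqrt\nu$. **We therefore take $\nu=1$**, except in the statements of Theorems 4.3 and 4.4. The letter $C$ denotes absolute constants, which may change from line to line. We write $\varphi,\Phi$ for the standard normal density and distribution function, $\bar\Phi=1-\Phi$, and $\Psi(z)=E(\varepsilon_1-z)^+$.

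Fix $n$. The solution for a known mean is described by
$$g_k(\theta,y)=c_{n-k}(\delta_\theta,y),\qquad w_k(\theta,y)=y\vee g_k(\theta,y).$$
Expressing rules in terms of the $\varepsilon_j$ shows that $w_k$, and $g_k$ for $k<n$, are nondecreasing and 1-Lipschitz in each argument. Conditioning on $\theta$ gives
$$c_{n-k}(\mu,y)\le\int g_k(\theta,y)\,\mu(d\theta).\tag{2.2}$$

With recall, the problem with known mean belongs to the classical monotone case, cf. Chow, Robbins and Siegmund (1971). The gain from exactly one more observation is
$$h(\theta,y)=\beta\Psi(y-\theta)-c-(1-\beta)y .$$
It is strictly increasing and convex in $\theta$, and strictly decreasing in $y$. If $(\beta,c)\ne(1,0)$, then $h(\theta,\cdot)$ has a unique zero $r(\theta)$. Let $\theta^*(y)$ be the zero of $h(\cdot,y)$, with $\theta^*(y)=-\infty$ if $h(\cdot,y)>0$. Thus $y\ge r(\theta)$ iff $\theta\le\theta^*(y)$.

**Lemma 2.1** *Suppose that recall is allowed, $(\beta,c)\neq(1,0)$ and $k<n$.*

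*a) $|y-r(\theta)|\le|\theta-\theta^*(y)|$.*

*b) If $\theta>\theta^*(y)$, then $0<g_k(\theta,y)-y\le\theta-\theta^*(y)$ and $\partial_yw_k(\theta,y)=(\beta\Phi(y-\theta))^{n-k}$.*

*c) If $\theta\le\theta^*(y)$, then $g_k(\theta,y)=y+h(\theta,y)$ and*
$$(y-r(\theta))\,\bar\Phi(y-\theta)\le y-g_k(\theta,y)\le(\theta^*(y)-\theta)\,\bar\Phi(y-\theta^*(y)).$$

**Proof.** For $t\ge0$ we have $h(\theta+t,y+t)\le h(\theta,y)\le h(\theta+t,y)$. Hence $r$ is 1-Lipschitz, which gives a).

Backward induction shows that $g_k=y+h\le y$ for $y\ge r(\theta)$. For $y<r(\theta)$ we have $g_k\ge y+h>y$, and hence $\partial_yw_k=\beta\Phi(y-\theta)\,\partial_yw_{k+1}$. The upper bound in b) follows from $g_k(\theta^*(y),y)=y$ and the Lipschitz property. The inequalities in c) follow by integrating $-\partial_yh=1-\beta+\beta\bar\Phi(y-\theta)$ and $\partial_\theta h=\beta\bar\Phi(y-\theta)$. $\square$

We return to both models and abbreviate $g_k=g_k(\theta,Y_k)$, $w_k=w_k(\theta,Y_k)$. The **loss** of a rule $\tau$ at time $k$ is
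$$L_k=\beta^k\big[(Y_k-g_k)^+1_{\{\tau>k\}}+(g_k-Y_k)^+1_{\{\tau=k\}}\big],\qquad1\le k<n,$$
and $L_k=0$ for $k\ge n$. Since $\beta E_\theta[w_k\mid\mathcal F_{k-1}]=g_{k-1}+c$, telescoping gives the usual Doob decomposition
$$R_\tau=g_0(\theta,s)+\sum_{k=1}^\tau\beta^k\big(w_k-E_\theta[w_k\mid\mathcal F_{k-1}]\big)-\sum_kL_k.\tag{2.3}$$
The expected reward and the regret of the rule at $\theta$ are therefore
$$J(\theta)=E_\theta R_\tau,\qquad \rho(\theta)=g_0(\theta,s)-J(\theta)=\sum_kE_\theta L_k.\tag{2.4}$$

## 3 Probability Metrics and Normal Tails.

**Definition 3.1** *For $p\ge1$, the Wasserstein distance $W_p(\mu,\mu')$ is the minimum of $\|\theta-\theta'\|_p$ over all couplings of $\theta\sim\mu$ and $\theta'\sim\mu'$. The case $p=1$ is the Kantorovich metric.*

For example, $W_2(\mathcal N(x,b),\mathcal N(x',b'))^2=(x-x')^2+(\sqrt b-\sqrt{b'})^2$.

We first compare an arbitrary prior with a point mass. The proof combines the transformation of Rosenblatt (1952) with the argument behind Doob's maximal inequality.

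**Lemma 3.2** *For all $n\ge1$ and $t,s\in\mathbb R$ we have $|c_n(\mu,s)-c_n(\delta_t,s)|\le2W_2(\mu,\delta_t)$.*

**Proof.** By (2.2), $c_n(\mu,s)\le c_n(\delta_t,s)+W_1(\mu,\delta_t)$.

For the other direction put
$$F_k(x)=\int\Phi(x-\theta)\,\mu_{k-1}(d\theta),\qquad\tilde X_k=t+\Phi^{-1}(F_k(X_k)).$$
Under $P_\mu$ the $\tilde X_k$ are adapted and i.i.d. $\mathcal N(t,1)$. Let $\pi_x(d\theta)=\Phi(x-\theta)\mu_{k-1}(d\theta)/F_k(x)$. Relative entropy is nonnegative and $\log\Phi$ is concave, so
$$\log F_k(x)\le\int\log\Phi(x-\theta)\,\pi_x(d\theta)\le\log\Phi\Big(x-\int\theta\,\pi_x(d\theta)\Big).$$
With $\xi=(t-\theta)^+$ this yields
$$\tilde X_k-X_k\le e_k(X_k),\qquad e_k(x):=E_\mu[\xi\mid\mathcal F_{k-1},X_k\le x].$$

The normal family has monotone likelihood ratios, so $E_\mu[\xi\mid\mathcal F_{k-1},X_k=x]$ is nonincreasing in $x$. Hence the continuous function $e_k$ is nonincreasing too. For $z>0$, the event $A_k=\{e_k(X_k)>z\}$ thus has the form $\{X_k<b_k\}$ with an $\mathcal F_{k-1}$-measurable $b_k\in[-\infty,\infty]$. It follows that $E_\mu[(\xi-z)1_{A_k}\mid\mathcal F_{k-1}]\ge0$.

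Multiply this by the indicator that none of $A_1,\dots,A_{k-1}$ occurs, and sum over $k$. For $e^*=\max_{k\le n}e_k(X_k)$ we obtain
$$zP_\mu(e^*>z)\le E_\mu[\xi;\,e^*>z].$$
As in Doob's inequality, integration over $z$ gives $\|e^*\|_2\le2\|\xi\|_2\le2W_2(\mu,\delta_t)$.

Now apply the optimal rule for $\delta_t$ to the sequence $\tilde X_k$. Its expected reward from the true offers is at least $c_n(\delta_t,s)-E_\mu e^*$. $\square$

We also need to compare normal tails at nearby points. For $m\in\mathbb N$ and $b\ge0$ put
$$\lambda_m=1+3\sqrt{\log m},\qquad\Gamma(m,b)=\exp\big(b(\lambda_m+b)\big).$$

**Lemma 3.3** *a) If $x\ge y-b$, then*
$$\bar\Phi(x)\le\Gamma(m,b)\bar\Phi(y)+m^{-4},\qquad\varphi(x)\le\lambda_m\Gamma(m,b)\bar\Phi(y)+m^{-4}.$$
*b) $m\varphi(x)\Phi(x)^{m-1}\le\lambda_m$ for all $x$.*

**Proof.** If $x\ge3\sqrt{\log m}$, then $\bar\Phi(x)$ and $\varphi(x)$ are at most $m^{-4}$, and all claims hold. Otherwise the standard bound $\varphi(t)\le(1+t^+)\bar\Phi(t)$ gives $\varphi(x)\le\lambda_m\bar\Phi(x)$. Integrating $\varphi/\bar\Phi$ over $[x,x+b]$ gives $\bar\Phi(x)\le\Gamma(m,b)\bar\Phi(x+b)$. For b), note also that $m\bar\Phi\Phi^{m-1}\le1$. $\square$

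## 4 Continuity Results.

All results of this section hold with and without recall.

### A. Arbitrary priors.

We shall move one prior into the other and differentiate the value along the way. This requires a bound for $J'$. The first lemma reduces that task to a bound for the losses.

**Lemma 4.1** *For every rule and every $\theta$,*
$$\rho(\theta)+|J'(\theta)|\le C+C\sum_kE_\theta\big[(\sqrt k+|S_k|)L_k\big].$$

**Proof.** The bound for $\rho$ follows from (2.4). Since $R_\tau$ grows at most linearly in the offers, we may differentiate their joint density and obtain $J'(\theta)=E_\theta[R_\tau S_n]$. Insert (2.3). Orthogonality of martingale differences and Gaussian integration by parts give
$$J'(\theta)=N-\sum_kE_\theta[L_kS_k],\qquad N=\sum_{k=1}^n\beta^kE_\theta\Big[1_{\{\tau\ge k\}}\frac{\partial w_k}{\partial X_k}\Big]\ge0.$$
It remains to show that $N\le C+C\sum_k\sqrt k\,E_\theta L_k$.

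Without recall, put $b_k=g_k$, which depends only on $\theta$. Then $\partial w_k/\partial X_k=1_{\{X_k>b_k\}}$. With recall and $(\beta,c)\ne(1,0)$, put $b_k=Y_{k-1}\vee r(\theta)$. By Lemma 2.1, almost surely
$$\frac{\partial w_k}{\partial X_k}\le1_{\{X_k>b_k\}}+1_{\{X_k>Y_{k-1}\}}\Phi(\varepsilon_k)^{n-k}.$$
The expectation of the last term is at most the probability that $X_k$ is the largest of $n$ offers, which is $1/n$. With recall and $(\beta,c)=(1,0)$, only this last term is present, and $N\le1$.

In the first two cases, apply Lemma 3.3 a) conditionally on $\mathcal F_{k-1}$. Since $\Gamma(k,k^{-1/2})\le C$, we get
$$N\le C+C\sum_k\beta^kP_\theta(A_k),\qquad A_k=\{\tau\ge k,\ X_k>b_k+k^{-1/2}\}.$$
Without recall, $\beta^k1_{A_k}\le1_{\{\tau=k\}}+\sqrt kL_k$, and we are done.

With recall, suppose that $A_{k+1}$ occurs and is not the first of these events to occur. Then $\tau>k$, $Y_k\ge r(\theta)+k^{-1/2}$ and $X_{k+1}>Y_k$. By Lemma 2.1 c),
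$$\sum_k\beta^kP_\theta(A_k)\le1+\sum_k\beta^kE_\theta\big[\bar\Phi(Y_k-\theta);\ \tau>k,\ Y_k\ge r(\theta)+k^{-1/2}\big]\le1+\sum_k\sqrt k\,E_\theta L_k.\quad\square$$

For $\ell\ge3$ define
$$\Lambda_n(\ell)=\sqrt\ell\,\min\Big\{\sigma_n,\frac\ell{\log\ell}\Big\},\qquad\Lambda^*(\ell)=(1+c)\Big(\frac\ell{\log\ell}\Big)^{3/2}.$$
Both functions are nondecreasing and satisfy $\Lambda(t\ell)\le t^{3/2}\Lambda(\ell)$ for $t\ge1$. The next lemma is the central estimate.

**Lemma 4.2** *For every prior $\mu$ and every $q\ge3$, the Bayes rule for $\mu$ satisfies*
$$\big\|\rho+|J'|\big\|_{L^q(\mu)}\le C\Lambda_n(q).$$
*If $\beta=1$, the same holds with $\Lambda^*$ in place of $\Lambda_n$.*

**Proof.** With recall and $(\beta,c)=(1,0)$, the Bayes rule is $\tau=n$ for every prior, so $\rho=0$ and $|J'|\le1$. We exclude this case. Let $\Lambda$ denote $\Lambda_n$ or, if $\beta=1$, either of the two functions.

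**(i) Reduction.** Put $f=\rho+|J'|$. It suffices to show that
$$\int f\,d\alpha\le C\Lambda(\ell)\quad\text{for all }\ell\ge3\text{ and all probability measures }\alpha\le e^\ell\mu.\tag{4.1}$$
Indeed, the choice $\alpha=\mu(\cdot\mid f>t)$ shows that under $\mu$ the function $f$ is stochastically smaller than $C\Lambda(3+U)$, with $U$ standard exponential. Moreover,
$$\Lambda(3+U)\le(1+U/q)^{3/2}\Lambda(q)\le Ce^{U/(2q)}\Lambda(q),$$
and the right side has $L^q$-norm at most $C\Lambda(q)$.

Fix $\ell$ and $\alpha$, and note that $P_\alpha\le e^\ell P_\mu$. In the rest of this proof, $m$ runs through the numbers $1,2,4,\dots$ below $n$. Define
$$B_m=\{k:m\le k<\min(2m,n)\},\qquad Z_m=1+m^{-1/2}\max_{k\le2m}|S_k|,\qquad Q_m=\sqrt m\sum_{k\in B_m}L_k.$$
By Lemma 4.1, (4.1) follows from
$$\sum_mE_\alpha[Z_mQ_m]\le C\Lambda(\ell).\tag{4.2}$$

**(ii) A bound for each loss.** The variable $Z_m$ is independent of $\theta$, and $P(Z_m>1+t)\le2e^{-t^2/4}$. Hence $Ee^{Z_m^2/6}\le C$. Put
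$$D_m=2Z_m+2\max_{k\in B_m}E_\mu[Z_m^2\mid\mathcal F_k]^{1/2}.$$
Jensen's inequality and the weak maximal inequality for the martingale $E_\mu[e^{Z_m^2/6}\mid\mathcal F_k]$ give $P_\mu(D_m>t)\le Ce^{-t^2/96}$. Thus
$$P_\alpha(D_m>t)\le Ce^{\ell-t^2/96},\qquad E_\alpha D_m^4\le C\ell^2.\tag{4.3}$$

For $k\in B_m$ we have $|\bar X_k-\theta|\le Z_m/\sqrt m$. Lemma 3.2 and the triangle inequality through $\delta_{\bar X_k}$ give
$$|c_{n-k}(\mu_k,Y_k)-g_k|\le2W_2(\mu_k,\delta_\theta)\le D_m/\sqrt m.\tag{4.4}$$
By (2.1), $L_k>0$ therefore implies $|Y_k-g_k|\le D_m/\sqrt m$. Consequently
$$Q_m\le D_m\sum_{k\in B_m}\beta^k,\qquad E_\alpha[Z_mQ_m]\le C\sqrt\ell\sum_{k\in B_m}\beta^k.\tag{4.5}$$
In particular, the sum in (4.2) is at most $C\sqrt\ell\,\sigma_n$.

**(iii) Early blocks.** Let $m_0=K\ell/\log\ell$, where the absolute constant $K\ge2$ is chosen in (iv). By (4.5), the blocks with $m<m_0$ contribute at most $C\ell^{3/2}/\log\ell$.

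If $\beta=1$, then $g_k\ge\theta-c$ without recall and $g_k\ge Y_k-c$ with recall. So a loss from continuing is at most $c+|\varepsilon_k|$. A loss from stopping occurs at most once. Hence $Q_m\le D_m+\sqrt m\sum_{k\in B_m}(c+|\varepsilon_k|)$, and the early blocks contribute at most
$$C\sqrt\ell\log\ell+C(1+c)m_0^{3/2}\le C\Lambda^*(\ell).$$

Both assertions of the lemma will thus follow from
$$\sum_{m\ge m_0}E_\alpha[Z_mQ_m]\le C\ell^{4/3}.\tag{4.6}$$

**(iv) Preparation for the late blocks.** For $m\ge m_0$ put
$$a=a_m=30\sqrt{(\ell+\log m)/m},\qquad G_m=\{D_m\le a\sqrt m\}.$$
For these $m$ we have
$$\frac\ell m\le\frac{\log\ell}K,\qquad\frac{\ell\log m}m\le\frac{1+\log K}K(\log\ell)^2.$$
We can therefore fix $K$ so large that $2a(\lambda_m+2a)\le C+\frac18\log\ell$. Then
$$\Gamma:=\sup_{m\ge m_0}\Gamma(m,2a_m)\le C\ell^{1/8}.$$
With $\kappa_m=\ell^{13/8}m^{-1/3}$ we get
$$\Gamma\lambda_m\,ma^3\le C\kappa_m,\qquad\sum_{m\ge m_0}\kappa_m\le C\ell^{31/24}(\log\ell)^{1/3}\le C\ell^{4/3}.$$
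So contributions of order $\kappa_m$ are admissible in (4.6).

By (4.3), $P_\alpha(G_m^c)\le Cm^{-9}$. Hölder's inequality and (4.5) then give $E_\alpha[Z_mQ_m;G_m^c]\le C\sqrt\ell\,m^{-3}\le C\kappa_m$. On $G_m$ we have
$$Z_mQ_m\le ma\sum_{k\in B_m}L_k.\tag{4.7}$$

**(v) Late blocks without recall.** Here $g_k$ depends only on $\theta$. On $G_m$ we have $L_k\le a\,1_{\{\tau\ge k,\ |X_k-g_k|\le a\}}$. Condition on $\theta$ and $\mathcal F_{k-1}$. Lemma 3.3 a) gives
$$P_\alpha(\tau\ge k,\ |X_k-g_k|\le a)\le2a\big(\lambda_m\Gamma\,P_\alpha(\tau\ge k,\ X_k>g_k+a)+m^{-4}\big).$$
On $G_m$, the event on the right implies $\tau=k$, by (4.4). The sum of its probabilities over $k\in B_m$ is thus at most $1+mP_\alpha(G_m^c)\le C$. By (4.7),
$$E_\alpha[Z_mQ_m;G_m]\le C\Gamma\lambda_mma^3\le C\kappa_m.$$
This proves (4.6) without recall.

**(vi) Two consequences of optimality with recall.** Write $\theta_k^*=\theta^*(Y_k)$. By Lemma 2.1, a loss from continuing requires $\theta<\theta_k^*$, and a loss from stopping requires $\theta>\theta^*_k$. For $1\le k<n$ we claim that
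$$E_\mu\Big[\sum_{j\ge k}L_j\,\Big|\,\mathcal F_k\Big]\le E_\mu\big[(\theta-\theta_k^*)^+\mid\mathcal F_k\big],\tag{4.8}$$
$$E_\mu[\theta\mid\mathcal F_k]\le\theta_k^*\quad\text{on }\{\tau=k\}.\tag{4.9}$$

By (2.4), the Bayes rule minimizes $E_\mu\sum_jL_j$. Compare it with the rule that stops at time $k$ on a given $\mathcal F_k$-measurable subset of $\{\tau\ge k\}$ and equals $\tau$ elsewhere. On that subset, the loss of the new rule from time $k$ on is at most $(\theta-\theta^*_k)^+$, by Lemma 2.1. This proves (4.8).

On $\{\tau=k\}$, taking exactly one more observation is not profitable. Jensen's inequality gives
$$0\ge E_\mu[h(\theta,Y_k)\mid\mathcal F_k]\ge h(E_\mu[\theta\mid\mathcal F_k],Y_k),$$
which is (4.9).

We treat the losses with $Y_k>s$ and those with $Y_k=s$ separately.

**(vii) Losses with $Y_k>s$.** In this case $Y_k=\theta+M_k$, where $M_k=\max_{j\le k}\varepsilon_j$. For $k\in B_m$ let $H_k=\{\theta^*_k>\bar X_k+a\}\in\mathcal F_k$. By (4.8),
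$$E_\alpha[L_k;H_k]\le e^\ell E_\mu(\theta-\bar X_k-a)^+\le e^{\ell-ma^2/2}\le m^{-9}.$$
By (4.7), these terms contribute at most $C\kappa_m$ on $G_m$.

On $G_m\setminus H_k$, a positive loss implies $|\theta-\theta^*_k|\le2a$. For a loss from continuing, this follows from $|\bar X_k-\theta|\le a$. For a loss from stopping, it follows from (4.9) and the second inequality in (4.4). Let $I$ be the closed interval of length $4a$ centred at $r(\theta)-\theta$. Lemmas 2.1 and 3.3 a) show that on $G_m\setminus H_k$,
$$L_k1_{\{Y_k>s\}}\le2a\,1_{\{M_k\in I\}}\big(1_{\{\tau=k\}}+\Gamma\bar\Phi(M_k)+m^{-4}\big).$$

Let $N_m$ be the number of $j\le2m$ with $\varepsilon_j\in I$ and $\varepsilon_j\ge M_m$. It bounds the number of distinct values in $I$ taken by $M_k$, $k\in B_m$. Therefore $\sum_{k\in B_m}1_{\{M_k\in I,\ \tau=k\}}\le N_m$, and
$$\sum_{k\in B_m}E_\theta[\bar\Phi(M_k);M_k\in I]=E_\theta\#\{k\in B_m:M_k\in I,\ \varepsilon_{k+1}>M_k\}\le E_\theta N_m.$$
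By Lemma 3.3 b), $E_\theta N_m\le2m\int_I\varphi\Phi^{m-1}\le8a\lambda_m$. In view of (4.7), the contribution of these losses is at most
$$Cma^2(\Gamma a\lambda_m+m^{-3})\le C\kappa_m.$$

**(viii) Losses with $Y_k=s$.** Put $\theta^*=\theta^*(s)$. If $\theta^*=-\infty$, there are no such losses, by (vi). Otherwise define
$$Q_m^0=\sqrt m\sum_{k\in B_m}L_k1_{\{Y_k=s\}},\qquad x_m=\sqrt m\,|\theta-\theta^*|,\qquad\xi_m=\sqrt m\,(\bar X_m-\theta^*),$$
and let $\psi_m=\exp(\xi_m^2/8)$, which is $\mathcal F_m$-measurable. We claim that
$$E_\mu\big[\psi_mQ_m^0;\ \xi_m(\theta-\theta^*)>0\big]\le E_\mu\big[\psi_mx_m;\ \xi_m(\theta-\theta^*)<0\big].\tag{4.10}$$

For the part with $\xi_m<0$, apply (4.8) with $k=m$ on $\{Y_m=s\}$; outside this event $Q_m^0=0$. For the part with $\xi_m>0$ and $\theta>\theta^*$, only losses from stopping occur, so
$$Q_m^0\le\sqrt m\,(\theta-\theta^*)^+\sum_{k\in B_m}1_{\{\tau=k,\ Y_k=s\}}.$$
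On each of these disjoint events, (4.9) says that $E_\mu[(\theta-\theta^*)^+\mid\mathcal F_k]\le E_\mu[(\theta^*-\theta)^+\mid\mathcal F_k]$. This proves (4.10).

On the event on the right of (4.10) we have $|\xi_m|+x_m=|S_m|/\sqrt m\le Z_m$. Since $Z_m$ is independent of $\theta$, the right side is at most
$$E_\mu\big[x_me^{Z_m^2/8};\ Z_m\ge x_m\big]\le CE_\mu\big[x_me^{-x_m^2/24}\big].$$
For fixed $\theta$, the $x_m$ form a geometric sequence with ratio $\sqrt2$. Hence the sum of these bounds over $m$ is at most $C$.

Let $T_m=2Z_m\vee8\sqrt\ell$. If $x_m>T_m$, then $\xi_m(\theta-\theta^*)>0$ and $|\xi_m|\ge x_m/2$. In that case $e^\ell Z_m\le x_me^{x_m^2/64}\le C\psi_m$. Thus (4.10) gives
$$\sum_mE_\alpha[Z_mQ^0_m;\ x_m>T_m]\le C.$$

On $G_m\cap\{x_m\le T_m\}$ we have $|\theta-\theta^*|\le a$. Put $u=\bar\Phi(s-\theta)$. By Lemmas 2.1 and 3.3 a), on this event
$$Q_m^0\le x_m\big(2+\Gamma\,mu\,1_{\{Y_m=s\}}\big).$$
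Since $P_\theta(Y_m=s)\le e^{-mu}$, the bracket has $L^2(P_\theta)$-norm at most $C\Gamma$. The Cauchy–Schwarz inequality now gives, for every $\theta$,
$$\sum_{m\ge m_0}E_\theta[Z_mQ_m^0;\ G_m,\ x_m\le T_m]\le C\Gamma\sum_mx_m\,E_\theta[Z_m^2;\ x_m\le T_m]^{1/2}\le C\Gamma\sqrt\ell.$$
In the last step, the terms with $x_m\le8\sqrt\ell$ are bounded by a geometric series, and each other term is at most $Cx_me^{-x_m^2/C}$.

Together with (iv) and (vii), this proves (4.6) with recall. $\square$

We can now prove the main result.

**Theorem 4.3** *There is an absolute constant $C$ such that the following holds for all $n\ge1$, $\nu>0$, $c\ge0$, $\beta\in(0,1]$, $s\in\mathbb R$ and all priors $\mu,\mu'$ with finite mean.*

*a) If $1<p<\infty$ and $q=\max\{3,p/(p-1)\}$, then*
$$|V_n(\mu,s)-V_n(\mu',s)|\le C\Lambda_n(q)\,W_p(\mu,\mu')\le C\frac{q^{3/2}}{\log q}\,W_p(\mu,\mu').$$

*b) If $\zeta>0$, $W_1(\mu,\mu')\le\zeta$ and $\ell=3+\log^+(\sqrt\nu/\zeta)$, then*
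$$|V_n(\mu,s)-V_n(\mu',s)|\le C\zeta\,\Lambda_n(\ell)\le C\zeta\,\frac{\ell^{3/2}}{\log\ell}.$$

*c) If $\beta=1$, the difference in b) is also at most $C(1+c/\sqrt\nu)\,\zeta\,(\ell/\log\ell)^{3/2}$.*

*The same bounds hold for $c_n$, and thus for the control limits in the model without recall.*

**Proof.** It suffices to treat $c_n$ with $\nu=1$. For fixed $n,c,s$, the ratio $|J(\theta)|/(1+|\theta|)$ is bounded uniformly over all rules and all $\theta$. Hence projecting a prior onto $[-z,z]$ changes $c_n$ by an amount tending to $0$ as $z\to\infty$. This projection does not increase $W_p$, so we may assume bounded supports. On bounded sets, $J$ and $J'=E_\theta[R_\tau S_n]$ are bounded uniformly over all rules.

Let $(\theta,\theta')$ be an optimal coupling for the metric under consideration, and put $v=\theta'-\theta$.

a) Let $\mu^t$ be the law of $\theta+tv$, and let $F(t)=c_n(\mu^t,s)$ for $0\le t\le1$. We use the envelope argument, cf. Milgrom and Segal (2002). The function $F$ is a supremum of differentiable functions with a common Lipschitz constant, so it is Lipschitz. At each $t$ it is touched from below by the function belonging to the Bayes rule for $\mu^t$. Let $J_t$ and $\rho_t$ belong to that rule. For almost every $t$,
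$$|F'(t)|=\big|E[vJ_t'(\theta+tv)]\big|\le\|v\|_p\,\|J_t'\|_{L^q(\mu^t)}\le C\Lambda_n(q)W_p(\mu,\mu'),$$
by Lemma 4.2. Integration over $t$ gives a).

b) Let $\alpha,\alpha'$ be the laws of $\theta,\theta'$ restricted to $\{|v|>1\}$. Their common mass $\eta$ is at most $\zeta\wedge1$. This time use the path
$$\mu^t=P(\theta+tv\in\cdot\,,\ |v|\le1)+(1-t)\alpha+t\alpha'.$$
The envelope argument and (2.4) give, for almost every $t$,
$$F'(t)=E\big[vJ_t'(\theta+tv);\,|v|\le1\big]+\int g_0(\cdot,s)\,d(\alpha'-\alpha)-\int\rho_t\,d(\alpha'-\alpha).$$
Take $q=\ell$ and $p=q/(q-1)$. Then $(\zeta\wedge1)^{1/p}\le e\zeta$.

Since $E[|v|^p;|v|\le1]\le\zeta\wedge1$, Hölder's inequality and Lemma 4.2 bound the absolute value of the first term by $C\zeta\Lambda_n(\ell)$. That of the second is at most $\zeta$, because $g_0$ is 1-Lipschitz. For the third, $t\alpha'\le\mu^t$ implies
$$0\le\int\rho_t\,d\alpha'\le\eta^{1/p}\,t^{-1/q}\,\|\rho_t\|_{L^q(\mu^t)}\le C\zeta\,t^{-1/3}\Lambda_n(\ell).$$
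The same holds for $\alpha$, with $1-t$ in place of $t$. Integration over $t$ gives b).

c) Repeat the proof of b) with $\Lambda^*$. $\square$

### B. Normal priors.

Write $V_n(x,b,s)$ for the value under the prior $\mathcal N(x,b)$. Theorem 4.3 a) with $p=2$ already gives a uniform bound for this family. Explicit constants can be obtained by driving both models with the same innovations. This Cholesky coupling is standard in adapted transport, cf. Gunasingam and Wong (2024).

**Theorem 4.4** *For all $n\ge1$, $\nu>0$, $x,x',s\in\mathbb R$ and $b,b'>0$,*
$$|V_n(x,b,s)-V_n(x',b',s)|\le\beta\,|x-x'|+\tfrac43\beta\,|\sqrt b-\sqrt{b'}|.$$

**Proof.** Let $\nu=1$, $t=\sqrt b$ and $u_k=1/(1+kt^2)$. The posterior variance after $k$ offers is $t^2u_k$. The standardized prediction errors $\xi_k$ are i.i.d. standard normal and generate $(\mathcal F_k)$. The normal updating formulas give
$$X_k=x+\sum_{j\le k}\gamma_j\xi_j+\chi_k\xi_k,\qquad\gamma_k=t^2\sqrt{u_{k-1}u_k},\qquad\chi_k=\sqrt{u_k/u_{k-1}}.$$
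We use the same $\xi_k$ for all $(x,t)$, so that all models have the same rules. If no offer increases by more than $z\ge0$, then no $R_k$ increases by more than $\beta z$. This proves the bound in $x$.

Denote derivatives in $t$ by dots. By the same observation and the symmetry of the $\xi_k$, it remains to show that $E\max_k(\dot X_k)^+\le4/3$. Differentiation gives
$$\dot\gamma_k^2=(u_{k-1}-u_k)(u_{k-1}+u_k)^2,\qquad\dot\chi_k^2=(u_{k-1}-u_k)u_k^2.$$
Hence $\sum\dot\gamma_k^2\le\int_0^14u^2du=4/3$ and $\sum\dot\chi_k^2\le\int_0^1u^2du=1/3$.

The partial sums of $\dot\gamma_j\xi_j$ are distributed as a Brownian motion sampled at times in $[0,4/3]$. Their positive parts thus have expected maximum at most $\sqrt{8/(3\pi)}$. Also,
$$E\max_k(\dot\chi_k\xi_k)^+\le\Big(\tfrac12\sum_k\dot\chi_k^2\Big)^{1/2}\le1/\sqrt6.$$
Finally, $\sqrt{8/(3\pi)}+1/\sqrt6<4/3$. $\square$

**Remark.** Müller (1996) conjectured, after his Theorem 4.3, that without recall $V_n(x,b,s)$ decreases in $b$ also when $\beta<1$. This is false. For $\nu=1$ and $c=0$,
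$$V_2(0,b,0)=\beta E\max\Big\{X_1,\frac{\beta b}{1+b}X_1\Big\}=\beta\,\frac{1+(1-\beta)b}{\sqrt{2\pi(1+b)}},$$
which tends to infinity with $b$. A cost $c>0$ lowers the value by at most $2c$, so the conjecture fails for every cost.

## 5 Sharpness of the Bounds.

Priors with three atoms show that Theorem 4.3 has the correct order. Two distant atoms carry almost all the mass and dictate the Bayes rule. A rare atom lies between them, and a small displacement of it changes which distant atom the decision maker comes to believe in. The results again hold for both models, and $\nu=1$.

**Lemma 5.1** *Let $m\in\mathbb N$ and put*
$$H=16\sqrt{\log(4m)},\qquad a=8(c+H),\qquad u=12/\sqrt m.$$
*Assume $\beta^m\ge1/2$, $cm\ge40H$ and $0<\eta\le e^{-3ma^2}$. Let $\pi$ be the distribution on $\{-a,a\}$ with $\pi(-a)/\pi(a)=e^{-12a\sqrt m}$, and let*
$$\mu=(1-\eta)\pi+\eta\delta_0,\qquad\mu'=(1-\eta)\pi+\eta\delta_{-u}.$$
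*Then $W_p(\mu,\mu')\le\eta^{1/p}u$ for all $p\ge1$, and for $s=-a-c$,*
$$V_{2m}(\mu',s)-V_{2m}(\mu,s)\ge\eta cm/10.$$

**Proof.** The bound for $W_p$ is clear. Let $n=2m$. For both priors $c_n\ge\beta E\theta-c\ge s$, so $V_n=c_n$. Let $\tau$ be the Bayes rule for $\mu$. Using it under $\mu'$ gives
$$V_n(\mu',s)-V_n(\mu,s)\ge\eta\,\big(J(-u)-J(0)\big).\tag{5.1}$$

Let $A$ be the event that $|\varepsilon_k|\le4\sqrt{\log(4m)}$ and $|S_k|\le5\sqrt m$ for all $k\le2m$. A union bound and Kolmogorov's inequality give $P(A)\ge0.9$. Since $s<0$, we have $|Y_k|\le\max_{j\le2m}|X_j|$ for $1\le k\le 2m$. For $\theta\in\{0,-u\}$ it follows that $|Y_k|\le H$ on $A$, and that $E_\theta|Y_\tau|\le12+\sqrt{2\log(4m)}\le H$.

Put $\Sigma_k=k\bar X_k$ and $\kappa=e^{-2a\sqrt m}$. Then $a\kappa\le1/(2am)\le c/100$. The posterior odds satisfy
$$\frac{\mu_k(-a)}{\mu_k(a)}=e^{-2a(\Sigma_k+6\sqrt m)},\qquad\frac{\mu_k(0)}{\mu_k(a)}\le4\eta\,e^{-a\Sigma_k+ka^2/2}.$$
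Since $a\ge128$, the second ratio is at most $\kappa$ whenever $k\le2m$ and $|\Sigma_k|\le17\sqrt m$.

(i) Let $\theta=0$ and suppose that $A$ occurs. Both ratios are at most $\kappa$, so the posterior mean is at least $a-4a\kappa\ge a/2$. For $1\le k<2m$ we get
$$c_{n-k}(\mu_k,Y_k)\ge a/4-c>H\ge Y_k.$$
Hence $\tau=2m$.

(ii) Let $\theta=-u$ and suppose that $A$ occurs. Then $-17\sqrt m\le\Sigma_m\le-7\sqrt m$. Thus $\mu_m(0)\le\mu_m(a)\le\kappa$, and $W_1(\mu_m,\delta_{-a})\le3a\kappa\le c/4$. The assumption $\beta^m\ge1/2$ implies $1-\beta\le1/m$. For $|y|\le H$ we therefore have
$$h(-a,y)\le\Psi(7H)-c+H/m\le-c+(1+H)/m\le-c/2.$$
By Lemma 2.1 c), $g_m(-a,y)\le y-c/2$ with recall. The same then holds without recall, where the value is no larger. By (2.2), $c_{n-m}(\mu_m,Y_m)\le Y_m-c/4$. Hence $\tau\le m$.

(iii) We have $\sigma_{2m}\ge\frac32\sigma_m$ and $\sigma_m\ge m/2$. By (i) and (ii),
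$$E_0\sigma_\tau-E_{-u}\sigma_\tau\ge0.9\sigma_{2m}-(0.9\sigma_m+0.1\sigma_{2m})\ge0.15m.$$
Thus $J(-u)-J(0)\ge0.15cm-2H\ge cm/10$, and (5.1) completes the proof. $\square$

**Theorem 5.2** *There is an absolute constant $C$ with the following properties. Let $n\ge2$ and $\beta\in[1/2,1]$, and let $q$ and $\ell$ be as in Theorem 4.3.*

*a) For every $p\in(1,\infty)$ there are $k\le n$, $c\ge0$, $s\in\mathbb R$ and finitely supported priors $\mu\ne\mu'$ such that*
$$|V_k(\mu,s)-V_k(\mu',s)|\ge C^{-1}\Lambda_n(q)\,W_p(\mu,\mu').$$

*b) For every $\zeta>0$ there are $k\le n$, $c\ge0$, $s\in\mathbb R$ and priors with $W_1(\mu,\mu')\le\zeta$ such that*
$$|V_k(\mu,s)-V_k(\mu',s)|\ge C^{-1}\zeta\,\Lambda_n(\ell).$$

*c) Let $\beta=1$ and fix $c>0$. For every sufficiently small $\zeta$ there are $k\in\mathbb N$, $s\in\mathbb R$ and priors with $W_1(\mu,\mu')\le\zeta$ such that*
$$|V_k(\mu,s)-V_k(\mu',s)|\ge C^{-1}c\,\zeta\,(\ell/\log\ell)^{3/2}.$$

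**Proof.** We prove a) and b) together, writing $\ell=q$ in a). If $\ell$ is bounded by an absolute constant, so is $\Lambda_n(\ell)$. It then suffices to take $k=1$, $c=s=0$ and the priors $\delta_0,\delta_\zeta$, with any $\zeta>0$ in a). Their values differ by at least $\zeta/4$.

For large $\ell$, choose a small absolute constant $\gamma>0$ and put
$$m=\max\Big\{1,\Big\lfloor\min\Big(\frac{\sigma_n}2,\frac{\gamma\ell}{\log\ell}\Big)\Big\rfloor\Big\},\qquad c=\frac1{40}\sqrt{\ell/m}.$$
Then $2m\le n$. Also $\beta^m\ge1/2$, because either $m=1$ or $m(1-\beta)\le1/2$. For $\gamma$ small and $\ell$ large we have $c\ge40H$. Hence $a\le16c$ and $3ma^2\le\ell/2$. Lemma 5.1 thus applies to every $\eta\le e^{-\ell/2}$, and the values at horizon $2m$ differ by at least
$$\frac{\eta cm}{10}=\frac{\eta u\,m\sqrt\ell}{4800}\ge C^{-1}\eta u\,\Lambda_n(\ell).$$
For a) take $\eta=e^{-q/2}$, so that $\eta u\ge e^{-1/2}W_p(\mu,\mu')$. For b) take $\eta=\zeta/u=e^{3-\ell}\sqrt m/12$, which is at most $e^{-\ell/2}$ for large $\ell$.

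For c) take $m=\lfloor\gamma\ell/\log\ell\rfloor$ and $\eta=\zeta/u$. If $\zeta$ is small enough, depending on $c$, then $cm\ge40H$, $c\le H$ and $\eta\le e^{-\ell/2}$. Moreover $3ma^2\le768mH^2\le\ell/2$ for small $\gamma$. Lemma 5.1 gives a difference of at least $c\,\zeta\,m^{3/2}/120$. $\square$

By Theorems 4.3 and 5.2, the modulus of continuity in the Kantorovich metric, taken uniformly over all horizons, costs and discount factors, has the exact order
$$\zeta\,\frac{(\log\frac1\zeta)^{3/2}}{\log\log\frac1\zeta},\qquad\zeta\to0.$$
For $\beta=1$ and a fixed cost $c>0$, the exact order over all horizons is $\zeta\,\big(\log\frac1\zeta/\log\log\frac1\zeta\big)^{3/2}$.

## References

ACCIAIO B., D. BARTL, A. GRASS, S. HOU, G. PAMMER (2026). Sensitivity of multiperiod optimization in the adapted Bures–Wasserstein space. arXiv:2612.24152.

ALBRIGHT S.C. (1977). A Bayesian approach to a generalized house selling problem. *Management Science* **24**, 432–440.

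BAUCELLS M., S. ZORC (2025). Search in the dark: the case with recall and Gaussian learning. *Operations Research* **73**, 2572–2590.

CHOW Y.S., H. ROBBINS, D. SIEGMUND (1971). *Great Expectations: The Theory of Optimal Stopping.* Houghton Mifflin, Boston.

DEGROOT M.H. (1968). Some problems of optimal stopping. *J. Roy. Statist. Soc. B* **30**, 108–122.

GUNASINGAM M., T.-K.L. WONG (2024). Adapted optimal transport between Gaussian processes in discrete time. arXiv:2404.06625.

KARA A.D., S. YÜKSEL (2019). Robustness to incorrect priors in partially observed stochastic control. *SIAM J. Control Optim.* **57**. arXiv:1803.05103.

MILGROM P., I. SEGAL (2002). Envelope theorems for arbitrary choice sets. *Econometrica* **70**, 583–601.

MÜLLER A. (1996). Optimal selection from distributions with unknown parameters: robustness of Bayesian models. *Math. Methods Oper. Res.* **44**, 371–386.

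ROSENBLATT M. (1952). Remarks on a multivariate transformation. *Ann. Math. Statist.* **23**, 470–472.

SAKAGUCHI M. (1961). Dynamic programming of some sequential sampling design. *J. Math. Anal. Appl.* **2**, 446–466.

SIMCHOWITZ M., C. TOSH, A. KRISHNAMURTHY, D. HSU, T. LYKOURIS, M. DUDÍK, R.E. SCHAPIRE (2021). Bayesian decision-making under misspecified priors with applications to meta-learning. arXiv:2107.01509.

WU Y., S. VERDÚ (2012). Functional properties of minimum mean-square error and mutual information. *IEEE Trans. Inform. Theory* **58**, 1289–1301.
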